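# Computational Guarantees for First-Order Methods for LP based on Right-Hand-Side Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of matrix-vector products needed to solve a linear system is governed by the sensitivity of its solution to the right-hand side. We show that the same principle holds for linear programming (LP), up to logarithmic factors. Let $\chi$ be $\|A\|$ times the Lipschitz constant of the optimal solution set, in Hausdorff distance, at the given right-hand side and for the given objective. Consider any LP that has an optimal solution. Given bounds on the instance parameters, the primal-dual hybrid gradient method (PDHG), with trust regions and a periodic sweep of its step-size ratio, reaches relative distance $\varepsilon$ from the optimal set in $O(\chi J^2\log(1/\varepsilon))$ steps. Here $J$ is only the *logarithm* of the reciprocal of the worst normalized sharpness over the perturbed right-hand sides. The linear dependence on $\chi$ is optimal in the worst case.

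The result follows from a reduction of high accuracy to low accuracy. The reduction is valid in every norm, extends to convex objectives under a growth condition, and can be localized to nearby right-hand sides. For full-row-rank LPs, $\chi$ is bounded by the condition numbers of just those bases that become optimal under perturbation. In the $\ell_\infty$ norm, the resulting general-purpose method matches value iteration on discounted Markov decision processes up to logarithmic factors. We also give five-variable LPs on which restarted PDHG, started at the origin, is exponentially slower for every fixed choice of admissible step-sizes.

## 1. Introduction, Motivations, and Main Results

First-order methods have become a standard tool for linear programs that are too large to factorize. We consider
$$\min_{x\in\mathbb R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1.1}$$
with $0\ne A\in\mathbb R^{m\times n}$ and primal and dual optimal sets $\mathcal X^\star$ and $\mathcal Y^\star$. One step of PDHG [8], with step-sizes satisfying $\tau\sigma\|A\|^2\le1$, is
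$$x^+=P_{\mathbb R^n_+}\big(x-\tau(c-A^\top y)\big),\qquad y^+=y+\sigma\big(b-A(2x^+-x)\big). \tag{1.2}$$
Restarted PDHG (rPDHG) periodically restarts from an average of its iterates, and converges linearly [5].

Xiong and Freund [23] asked which features of an instance determine the rate. They introduced the limiting error ratios $\theta_p^\star,\theta_d^\star$ and the LP sharpness values $\mu_p,\mu_d$. They proved that if $Ac=0$ and the ratio $\tau/\sigma$ is tuned to $\mu_d/\mu_p$, then the coefficient of $\log(1/\varepsilon)$ in the iteration count is $O(\widehat{\mathcal N})$, where
$$\widehat{\mathcal N}=16\kappa\left(\frac{\theta_p^\star}{\mu_p}+\frac{\theta_d^\star}{\mu_d}+\frac{\operatorname{Dist}(0,\mathcal X^\star)}{\mu_d\|A^\dagger b\|}+\frac{\operatorname{Dist}(c,\mathcal S^\star)}{\mu_p\|c\|}\right). \tag{1.3}$$
Here $\kappa$ is the condition number of $A$ and $\mathcal S^\star=c-A^\top\mathcal Y^\star$.

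This bound mixes two kinds of sensitivity. An error ratio measures how far one must move to repair an infeasibility. Sharpness measures how small a change of the objective produces a new optimal solution [23, Theorem 5.1]. We show that only sensitivity of the first kind needs to appear outside logarithms, provided that it is measured on optimal solutions.

### 1.1 Motivating issues

The first issue is that a single near-tie makes (1.3) large. For $\gamma\in(0,1)$ consider
$$\min_{x\ge0}\ \gamma x_1+x_3+x_4+x_5\quad\text{s.t.}\quad x_1+x_2+\gamma x_3=1,\quad x_4-x_5=\gamma. \tag{1.4}$$
Both $\mu_p$ and $\mu_d$ are $O(\gamma)$. The difficulty is real: from the origin, rPDHG needs more than $1/\gamma$ steps however its fixed step-sizes are chosen (Proposition 5.3). Yet the solution of (1.4) is a 1-Lipschitz function of the right-hand side, and a linear system with this property would be easy.

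The second issue concerns the known remedy. Cole, Hertrich, Tao and Végh [9] avoid sharpness by using a circuit imbalance measure of $A$. That measure accounts for every basis, including bases that are never optimal for the given objective. It is at least $1/\gamma$ on (1.4).

The third issue is the choice of norm. Many large models are well conditioned coordinate by coordinate, while their Euclidean condition measures grow with the number of states or scenarios.

### 1.2 New computational guarantees based on right-hand-side sensitivity

Fix norms on $\mathbb R^n$ and $\mathbb R^m$, and let $\|A\|$ be the induced norm. Let $\mathcal X^\star(b')$ and $v(b')$ be the optimal set and the optimal value when $b$ is replaced by $b'$. For $\delta\in(0,\infty]$, let $N(\delta)$ be the set of feasible right-hand sides $b'$ with $\|b'-b\|\le\delta$.

**Definition 1.1 (Right-hand-side condition number).** $\chi(\delta)$ is the least $\chi\ge1$ such that for all $b'\in N(\delta)$:

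- (a) $\operatorname{Dist}(x',\mathcal X^\star)\le\chi\|b'-b\|/\|A\|$ for every $x'\in\mathcal X^\star(b')$;
- (b) $\operatorname{Dist}(x^\star,\mathcal X^\star(b'))\le\chi\|b'-b\|/\|A\|$ for every $x^\star\in\mathcal X^\star$.

We write $\chi^{\rm out}(\delta)$ for the least $\chi\ge1$ satisfying (a) alone, and $\chi^\star:=\lim_{\delta\downarrow0}\chi^{\rm out}(\delta)$ for its limiting value.

For a nonsingular linear system these numbers all equal $\|A\|\|A^{-1}\|$. They are finite for every solvable LP [18].

**Definition 1.2 (Nearby sharpness).** $\nu(\delta)$ is the supremum of all $\nu$ such that $c^\top x-v(b')\ge\nu\operatorname{Dist}(x,\mathcal X^\star(b'))$ for every $b'\in N(\delta)$ and every $x$ feasible for $b'$.

By Hoffman's bound [14], $\nu(\delta)$ is at least a positive constant that depends only on $(A,c)$ and the norms. Let $R_p>0$ bound the norm of some primal optimal solution, and let $R_d>0$ bound the dual norm of some dual optimal solution.

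**Main Result 1** (informal version of Theorems 3.1 and 3.2). *Suppose that (1.1) has an optimal solution. Fix $\delta\in(0,\infty]$ and $\varepsilon\in(0,\frac12]$, and put*
$$\Theta:=\max\Big\{\chi(\delta),\ \frac{\|A\|R_p}{\delta}\Big\},\qquad J:=\max\Big\{1,\ \Big\lceil\log_2\frac{\|A\|R_d}{\Theta\,\nu(\delta)}\Big\rceil\Big\}.$$
*In Euclidean norms, Algorithm 1 with these parameters finds $x\ge0$ with $\operatorname{Dist}(x,\mathcal X^\star)\le\varepsilon R_p$ in*
$$O\big(\Theta\,J^2\log(1/\varepsilon)\big) \tag{1.5}$$
*PDHG steps. A two-stage variant takes $O(\Theta\ell^3+\chi^\star\log(1/\varepsilon))$ steps, where $\ell$ is a logarithm of instance constants and does not depend on $\varepsilon$.*

*In $\ell_\infty$ norms, the same bounds multiplied by $\log(2m)$ hold for the number of products with $A$, $|A|$ and their transposes.*

Taking $\delta=\infty$ gives $\Theta=\chi(\infty)$, which is the bound in the abstract.

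**Main Result 2** (informal version of Theorem 4.1 and Corollary 4.2). *Suppose also that $A$ has full row rank. Then $\chi(\delta)\le\max_B\|A\|\|A_B^{-1}\|$, where $B$ ranges only over bases that are optimal for some $b'\in N(\delta)$. If the method is applied to the dual LP in Euclidean or $\ell_\infty$ norms, only the primal feasible bases enter this bound, whatever the objective.*

### 1.3 Remarks on the main results

**The role of sharpness.** The bound (1.3) is linear in the reciprocal of sharpness, and (1.5) is polylogarithmic in it. On (1.4) the count falls from more than $1/\gamma$ to $O(\log^3(2/\gamma))$. Nothing is lost on sharp instances, because the same algorithm with $J=1$ attains the rate (1.3) for the primal distance (Proposition 4.4). If near-optimal level sets are also insensitive to $b$, sharpness disappears from the bound altogether (Theorem 3.3).

**Locality.** The radius $\delta$ may be chosen freely. It may be much larger than the radius within which the optimal basis stays optimal. Many competing bases are therefore harmless, provided that they are well conditioned.

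**Step-size ratios.** The guarantee (1.3) uses one well-chosen ratio $\tau/\sigma$. Example (1.4) shows that there may be no good ratio. Algorithm 1 repeatedly passes through a geometric sequence of ratios.

**Optimality.** In the worst case, $\Omega(\chi\log(1/\varepsilon))$ products are necessary (Proposition 5.1). Moreover, on *every* solvable LP, rPDHG with fixed step-sizes satisfying $\tau\sigma\|A\|^2\le\frac14$ has warm starts from which halving the error takes at least $\chi^\star/2$ steps (Proposition 5.2).

**Limitations.** We do not know whether the factor $J^2$ is necessary, or whether condition (b) can be dropped. The nearby sharpness $\nu(\delta)$ can be smaller than the sharpness at $b$. We do not claim that $\chi$ is easy to compute; Remark 3.5 explains how to run the method without knowing it. The analysis is in exact arithmetic, and we report no experiments.

### 1.4 Related works

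For LPs with unique primal and dual optima, Xiong [22] bounds the time that rPDHG needs to identify the optimal basis. That bound is linear in the reciprocal of a stability radius, and is followed by a local rate $\|A\|\|A_B^{-1}\|$. Lu and Yang [17] give a two-stage analysis using the Hoffman constant of a reduced system. Xiong and Freund [24] give bounds for fixed step-sizes in terms of level-set geometry. The solver PDLP [4] adapts the step-size ratio heuristically. Adcock, Colbrook and Neyra-Nesterenko [1] analyze restarts under a primal sharpness condition, and Proposition 4.4 is a result of their type.

The method of [9] uses $O(n^{1.5}m^2\|A\|_1^2\bar\kappa^3\log^3(\cdot))$ gradient steps, where $\bar\kappa$ is the max circuit imbalance of $\ker(A\mid -I)$. The entries of every $A_B^{-1}$ are at most $\bar\kappa$ in absolute value. Hence even our crudest bound (Theorem 3.3 with Proposition 4.3) gives $O(m\|A\|_2\bar\kappa\log^3(1/\varepsilon))$ steps for solvable standard-form LPs of full row rank.

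Iterative refinement for LP appears in [13], and Dadush, Natura and Végh [11] reduce exact LP to approximate LP using circuit imbalances. Our two nested scales are in the spirit of double scaling for network flows [2]. The shrinking dual balls resemble recursive regularization [3] and ball-oracle methods [7].

Lipschitz constants of LP solution sets are classical [6, 10, 16, 18], and the estimates in Section 4.1 use standard arguments from that literature. The new point is that the constant of a single instance bounds the cost of solving that instance.

### 1.5 Notation and organization

We write $\|\cdot\|_*$ for dual norms, $\operatorname{Dist}_*$ for distance in the dual norm, and $|A|$ for the entrywise absolute value. The inverse $A_B^{-1}$ of a basis matrix is viewed as a map into $\mathbb R^n$ by padding with zeros.

Section 2 introduces the low-accuracy subproblem. Section 3 presents the algorithm and its guarantees. Section 4 relates them to other condition measures. Section 5 proves lower bounds, and Section 6 treats two structured families.

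## 2. Preliminaries

### 2.1 A generic format

We work with
$$v(b'):=\inf\{f(x):Ax=b'\},\qquad L(x,y):=f(x)+y^\top(b-Ax), \tag{2.1}$$
where $f$ is proper, closed and convex. We call (2.1) an *LP* if $f(x)=c^\top x$ on $\operatorname{dom}f=\{x:x_i\ge0\text{ for }i\notin F\}$, where $F$ is a possibly empty set of free variables. Definitions 1.1 and 1.2 carry over verbatim, with $\chi(\delta)=\infty$ if some $\mathcal X^\star(b')$ with $b'\in N(\delta)$ is empty. Put $f^\star:=v(b)$.

**Assumption 1.** We have $0\in\operatorname{dom}f$, and the sets $\mathcal X^\star$ and $\mathcal Y^\star:=\{y:L(x,y)\ge f^\star\text{ for all }x\}$ are nonempty. The numbers $R_p,R_d>0$ satisfy $R_p\ge\operatorname{Dist}(0,\mathcal X^\star)$ and $R_d\ge\operatorname{Dist}_*(0,\mathcal Y^\star)$.

This assumption is in force throughout. Its first sentence holds for every LP with an optimal solution. It implies
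$$v(b')\ge f^\star+(y^\star)^\top(b'-b)\qquad\text{for all }b'\text{ and all }y^\star\in\mathcal Y^\star. \tag{2.2}$$

For an LP we measure dual infeasibility by
$$\operatorname{Infeas}(y):=\max\{-(c-A^\top y)^\top h:\ h\in\operatorname{dom}f,\ \|h\|\le1\}.$$
For (1.1) with Euclidean or $\ell_\infty$ norms, this equals $\|(c-A^\top y)^-\|_*$.

### 2.2 Low-accuracy trust-region subproblems

**Definition 2.1.** Let $x^\circ\in\operatorname{dom}f$, $y^\circ\in\mathbb R^m$, $\rho,r>0$ and $K\ge1$. Put
$$D:=\{x\in\operatorname{dom}f:\|x-x^\circ\|\le\rho\},\qquad Y:=\{y:\|y-y^\circ\|_*\le r\}.$$
A call $\operatorname{Solve}(x^\circ,\rho,y^\circ,r;K)$ returns any $(x,y)\in D\times Y$ with
$$\max_{\hat y\in Y}L(x,\hat y)-\min_{\hat x\in D}L(\hat x,y)\le\frac{\|A\|\rho r}{K}. \tag{2.3}$$
The *cost* of an algorithm is the sum of the values $K$ over all its calls.

**Lemma 2.2.**

1. *In Euclidean norms, a call can be implemented by $\lceil2K\rceil$ PDHG steps on $D\times Y$.*
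2. *For an LP in $\ell_\infty$ norms, a call can be implemented deterministically with $O(K\log(2m))$ products with $A$, $A^\top$, $|A|$ and $|A|^\top$.*

*Proof.* For item 1, start at $(x^\circ,y^\circ)$, take $\tau=\rho/(r\|A\|)$ and $\sigma=r/(\rho\|A\|)$, and iterate
$$x^+=\arg\min_{u\in D}\Big\{L(u,y)+\frac{\|u-x\|^2}{2\tau}\Big\},\qquad y^+=P_Y\big(y+\sigma(b-A(2x^+-x))\big).$$
Since $\tau\sigma\|A\|^2=1$, Theorem 1 of [8] shows that the average $(\bar x,\bar y)$ of $T$ iterates satisfies, for all $(\hat x,\hat y)\in D\times Y$,
$$L(\bar x,\hat y)-L(\hat x,\bar y)\le\frac1{2T}\Big(\frac{\rho^2}\tau+\frac{r^2}\sigma+2\|A\|\rho r\Big)=\frac{2\|A\|\rho r}T.$$

For item 2 we use Theorem 1 of Jambulapati and Tian [15], which refines Sherman [20]. It concerns the game
$$\min_{\xi\in[-1,1]^n}\ \max_{\pi}\ \xi^\top M\pi-p^\top\pi+q^\top\xi,$$
with $\pi$ in the probability simplex of $\mathbb R^d$ and arbitrary $p,q$. It finds a pair with duality gap at most $\epsilon$ using $O(1+\|M\|_{1\to1}\log(d)/\epsilon)$ products with $M$, $|M|$ and their transposes.

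In our case $D$ is a box, so $x=x^c+W\xi$ with $W$ diagonal and $0\le W_{ii}\le\rho$. The set $Y$ is an $\ell_1$ ball, so $y=y^\circ+r[I,-I]\pi$ with $d=2m$. Then $M=-rWA^\top[I,-I]$ and $\|M\|_{1\to1}\le\|A\|\rho r$. Take $\epsilon=\|A\|\rho r/K$. ∎

For (1.1), the $x$-update in item 1 is $P_{\mathbb R^n_+}\big((1-\lambda)x^\circ+\lambda(x-\tau(c-A^\top y))\big)$, with the largest $\lambda\in[0,1]$ that keeps this point in the ball. This $\lambda$ can be found by sorting. Each step therefore uses the same two matrix-vector products as (1.2).

## 3. Computational Guarantees for Swept Restarts

Algorithm 1 consists of *sweeps*. During a sweep the primal trust region stays fixed, while the dual trust region is repeatedly recentered and halved. In the PDHG implementation, each restart within a sweep doubles $\tau$ and halves $\sigma$.

> **Algorithm 1 (swept restarts)**
>
> **Input:** $R_p$, $R_d$, a number $\Theta\ge1$, and an integer $J\ge1$.
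>
> Set $K:=16(J+1)\Theta$, $\ r_j:=2^{-j}R_d$, $\ \Delta_k:=2^{-k}R_p$, and $x^0:=0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. Set $w^0:=0$.
> 2. For $j=0,\dots,J$, set $(u^j,w^{j+1}):=\operatorname{Solve}(x^k,2\Delta_k,w^j,r_j;K)$.
> 3. Set $(x^{k+1},y^{k+1}):=(u^J,w^J)$.

### 3.1 Three guarantees

In this section the norms are arbitrary, $\delta\in(0,\infty]$, $\varepsilon\in(0,\frac12]$ and $\bar k:=\lceil\log_2(1/\varepsilon)\rceil$. Lemma 2.2 converts costs into iteration counts.

**Theorem 3.1.** *Let $\nu\in(0,\infty)$ satisfy*
$$f(x)-v(b')\ge\nu\operatorname{Dist}(x,\mathcal X^\star(b')) \tag{3.1}$$
*whenever $b'\in N(\delta)$, $Ax=b'$ and $\operatorname{Dist}(x,\mathcal X^\star(b'))>\varepsilon R_p/4$. Run Algorithm 1 with*
$$\Theta\ge\max\{\chi(\delta),\|A\|R_p/\delta\},\qquad 2^J\ge\|A\|R_d/(\Theta\nu). \tag{3.2}$$
*Then $\operatorname{Dist}(x^k,\mathcal X^\star)\le\Delta_k$ for all $k\le\bar k$. In particular, distance $\varepsilon R_p$ is reached at cost $16\Theta(J+1)^2\bar k$.*

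*If (2.1) is an LP and also $2^J\ge1/\varepsilon$, then $(x,y):=(x^{\bar k},y^{\bar k})$ satisfies*
$$\|Ax-b\|\le\varepsilon\|A\|R_p,\qquad\operatorname{Infeas}(y)\le\varepsilon\|A\|R_d,\qquad c^\top x-b^\top y\le3\varepsilon\|A\|R_pR_d. \tag{3.3}$$

For an LP, (3.1) holds for every finite $\nu\le\nu(\delta)$. For a convex program, suppose that $f(x)-v(b')\ge\nu_q\operatorname{Dist}(x,\mathcal X^\star(b'))^q$ for some $q\ge1$, uniformly over $b'\in N(\delta)$. Then (3.1) holds with $\nu=\nu_q(\varepsilon R_p/4)^{q-1}$. Thus if $\chi(\delta)<\infty$, uniform growth of *any* fixed order gives a cost that is polylogarithmic in $1/\varepsilon$.

For an LP the sweeps can eventually be stopped. Choose $\delta_0\in(0,\delta]$ with $\chi^{\rm out}(\delta_0)\le2\chi^\star$. By Hoffman's bound, there is $H\ge1$ such that
$$\operatorname{Dist}_*(y,\mathcal Y^\star)\le\frac H{\|A\|}\Big(\operatorname{Infeas}(y)+\frac{\max\{0,f^\star-b^\top y\}}{R_p}\Big)\qquad\text{for all }y. \tag{3.4}$$

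**Theorem 3.2.** *Suppose that (2.1) is an LP. Let $\Theta$ be as in (3.2), let $0<\nu\le\nu(\delta)$ be finite, and put*
$$\ell:=\Big\lceil\log_2\max\Big\{2,\ \frac{10H\|A\|R_d}\nu,\ \frac{\|A\|R_p}{\delta_0}\Big\}\Big\rceil.$$
*Run $\ell$ sweeps of Algorithm 1 with $J=\ell$. For $k\ge\ell$, let $x^{k+1}$ be the primal output of $\operatorname{Solve}(x^k,\Delta_k,y^\ell,\nu/\|A\|;12\chi^\star)$. Then $\operatorname{Dist}(x^k,\mathcal X^\star)\le\Delta_k$ for all $k$, and distance $\varepsilon R_p$ is reached at cost*
$$O\big(\Theta\ell^3+\chi^\star\log(1/\varepsilon)\big).$$

The third guarantee needs no growth condition. Define the level sets
$$\mathcal X_t(b'):=\{x:Ax=b',\ f(x)\le v(b')+t\}.$$
Let $\bar\chi(\delta,t)$ be the least $\chi\ge1$ for which (a) and (b) of Definition 1.1 hold with $\mathcal X_{t'}(b'),\mathcal X_{t'}(b)$ in place of $\mathcal X^\star(b'),\mathcal X^\star$, for every $t'\in[0,t]$.

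**Theorem 3.3.** *Let $t:=\varepsilon\|A\|R_pR_d$. Run Algorithm 1 with $\Theta\ge\max\{\bar\chi(\delta,t),\|A\|R_p/\delta\}$ and $J=2\bar k+6$. Then $\operatorname{Dist}(x^{\bar k},\mathcal X_t(b))\le\varepsilon R_p$, and the cost is $O(\Theta\log^3(1/\varepsilon))$.*

### 3.2 A lemma, and the proofs of the three theorems

All three proofs rest on one lemma, which involves no condition measure. It says that a sweep returns a point that is moderately close to feasible and *exponentially* close to optimal, within the trust region, for its own right-hand side.

**Lemma 3.4.** *Consider sweep $k$, and put*
$$\Delta:=\Delta_k,\qquad D:=\{u\in\operatorname{dom}f:\|u-x^k\|\le2\Delta\},\qquad\eta:=\frac{2\|A\|\Delta}K,\qquad G:=2(J+1)\eta=\frac{\|A\|\Delta}{4\Theta}.$$
*Suppose that $D$ contains a point $\hat x$ with $A\hat x=b$ and $f(\hat x)\le f^\star+\eta R_d/2$. Then $(x,y):=(x^{k+1},y^{k+1})$ satisfies $\|y\|_*+r_J\le2R_d$, and*
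$$\|Ax-b\|\le G,\qquad L(x,y)\le L(u,y)+Gr_J\quad\text{for all }u\in D. \tag{3.5}$$

*Proof of Theorem 3.1.* We use induction on $k$. The case $k=0$ is Assumption 1. Let $k<\bar k$, so that $\Delta>\varepsilon R_p$. Choose $x^\star\in\mathcal X^\star$ within $\Delta$ of $x^k$, and apply Lemma 3.4 with $\hat x=x^\star$.

Put $b':=Ax$. Then $\|b'-b\|\le G\le\delta$, so $b'\in N(\delta)$. By Definition 1.1(b), some $x'\in\mathcal X^\star(b')$ lies within $\chi(\delta)G/\|A\|\le\Delta/4$ of $x^\star$. Hence $\|x'-x^k\|\le5\Delta/4$ and $x'\in D$.

Since $Ax'=Ax$, the multiplier cancels in (3.5), and (3.2) gives
$$f(x)-v(b')=L(x,y)-L(x',y)\le Gr_J\le\nu\Delta/4.$$
By (3.1), $\operatorname{Dist}(x,\mathcal X^\star(b'))\le\Delta/4$. By Definition 1.1(a), every point of $\mathcal X^\star(b')$ is within $\Delta/4$ of $\mathcal X^\star$. Therefore $\operatorname{Dist}(x,\mathcal X^\star)\le\Delta/2$, which completes the induction. Each sweep costs $(J+1)K$.

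To prove (3.3), consider the last sweep. There $\Delta\le2\varepsilon R_p$, so $G\le\varepsilon\|A\|R_p/2$, which gives the first inequality. Put
$$s:=c-A^\top y,\qquad e:=\frac{4Gr_J}{3\Delta}\le\frac{\varepsilon\|A\|R_d}3.$$
Since $Ax'=Ax$ and $c^\top x'\le c^\top x$, (3.5) gives
$$s^\top x'\le s^\top x\le s^\top u+\tfrac34e\Delta\qquad\text{for all }u\in D. \tag{3.6}$$
Taking $u=x'+\frac34\Delta h$, with $h\in\operatorname{dom}f$ and $\|h\|\le1$, shows that $\operatorname{Infeas}(y)\le e$.

Next take $u=(1-\lambda)x'$ with $\lambda=\frac34\Delta/(\|x'\|+\frac34\Delta)$. This gives $s^\top x'\le e(\|x'\|+\frac34\Delta)$. Taking $u=x'$ then gives $s^\top x\le e(\|x'\|+\frac32\Delta)$. Because $\|x^k\|\le\sum_{i<k}2\Delta_i=4R_p-4\Delta$, we obtain $s^\top x\le4eR_p$. Finally,
$$c^\top x-b^\top y=s^\top x+y^\top(Ax-b)\le4eR_p+2R_dG\le3\varepsilon\|A\|R_pR_d.\qquad∎$$

*Proof of Theorem 3.2.* Apply Theorem 3.1 with accuracy $\varepsilon_1:=2^{-\ell}$. It proves the claim for $k\le\ell$, and gives (3.3) for $(x^\ell,y^\ell)$.

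By (2.2), $f^\star-c^\top x^\ell\le R_d\|Ax^\ell-b\|$. Hence $f^\star-b^\top y^\ell\le4\varepsilon_1\|A\|R_pR_d$. Put $r:=\nu/\|A\|$. By (3.4), some $y^\star\in\mathcal Y^\star$ satisfies
$$\|y^\ell-y^\star\|_*\le5H\varepsilon_1R_d\le r/2.$$

Now let $k\ge\ell$, assume $\operatorname{Dist}(x^k,\mathcal X^\star)\le\Delta:=\Delta_k$, and put $x:=x^{k+1}$ and $b':=Ax$. The primal trust region contains an optimal solution. The dual trust region contains the ball of radius $r/2$ about $y^\star$. So (2.3) gives
$$\big[L(x,y^\star)-f^\star\big]+\frac r2\|b'-b\|\le\frac{\|A\|\Delta r}{12\chi^\star}.$$
Both terms on the left are nonnegative. Thus $\|b'-b\|\le\|A\|\Delta/(6\chi^\star)\le\delta_0$. Also, by (2.2),
$$f(x)-v(b')\le L(x,y^\star)-f^\star\le\nu\Delta/12.$$
Therefore $\operatorname{Dist}(x,\mathcal X^\star)\le\Delta/12+2\chi^\star\cdot\Delta/(6\chi^\star)\le\Delta/2$. The total cost is at most $16\Theta(\ell+1)^2\ell+12\chi^\star\bar k$. ∎

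*Proof of Theorem 3.3.* Let $\eta_k$ and $G_k$ be the quantities of Lemma 3.4 in sweep $k$, and put $t_k:=\sum_{i<k}G_ir_J$. The choice of $J$ gives $2^J\ge8(J+1)/\varepsilon$. Hence
$$t_k\le4(J+1)2^{-J}\eta_0R_d\le\varepsilon\eta_0R_d/2.$$
It follows that $t_k\le t$ for all $k$, and that $t_k\le\eta_kR_d/2$ for $k<\bar k$.

We show by induction that $\operatorname{Dist}(x^k,\mathcal X_{t_k}(b))\le\Delta_k$ for $k\le\bar k$. Let $k<\bar k$, and let $\hat x\in\mathcal X_{t_k}(b)$ be within $\Delta_k$ of $x^k$. Lemma 3.4 applies. Put $b':=Ax^{k+1}\in N(\delta)$.

Some $x'\in\mathcal X_{t_k}(b')$ lies within $\Delta_k/4$ of $\hat x$, and hence in $D$. By (3.5), $f(x^{k+1})\le f(x')+G_kr_J$, so $x^{k+1}\in\mathcal X_{t_{k+1}}(b')$. Every point of that set is within $\Delta_k/4$ of $\mathcal X_{t_{k+1}}(b)$. ∎

**Remark 3.5 (Unknown parameters).** For an LP in Euclidean or $\ell_\infty$ norms, the residuals in (3.3) are computable, so a grid search of the kind used in [1] applies. Index runs by integers with $(R_p,R_d,\Theta,J)=(2^{i_1},2^{i_2},2^{i_3},2^{i_4})$ and $i_3,i_4\ge0$. Give each run a share of the iteration budget proportional to $\prod_l(1+|i_l|)^{-2}$. Double the budget until some run meets the desired residual tolerances. Relative to any valid tuple, the overhead is the polylogarithmic factor $O(\prod_l(1+|i_l|)^2)$.

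### 3.3 Proof of Lemma 3.4

The proof follows the slope of the dual function at the scale of the current dual radius. Concavity ensures that halving the radius increases this slope only *additively*.

Let $d(w):=\min_{u\in D}L(u,w)$, which is finite and concave. Define
$$V_j(t):=\max\{d(w):\|w-w^j\|_*\le t\},\qquad g_j:=\frac{V_j(r_j)-d(w^j)}{r_j}.$$
Each $V_j$ is concave on $[0,\infty)$, and $V_j(0)=d(w^j)$.

The maximum of $L(u^j,\cdot)$ over the $j$-th dual ball equals $L(u^j,w^j)+r_j\|b-Au^j\|$. It is at least $V_j(r_j)$, because $L(u^j,\cdot)\ge d$. So (2.3) yields
$$V_j(r_j)\ \le\ L(u^j,w^j)+r_j\|b-Au^j\|\ \le\ d(w^{j+1})+\eta r_j. \tag{3.7}$$

*The first slope.* The first dual ball contains some $y^\star\in\mathcal Y^\star$, and $d(y^\star)\ge f^\star$. By (3.7), $d(w^1)\ge f^\star-\eta R_d$. On the other hand, $d(w)\le L(\hat x,w)\le f^\star+\eta R_d/2$ for every $w$. Since $r_1=R_d/2$, we get $g_1\le3\eta$.

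*Later slopes.* The ball of radius $r_{j+1}$ about $w^{j+1}$ lies in the ball of radius $r_j+r_{j+1}$ about $w^j$. Using the concavity of $V_j$ and then (3.7),
$$V_{j+1}(r_{j+1})\le V_j(r_j+r_{j+1})\le V_j(r_j)+g_jr_{j+1}\le d(w^{j+1})+\eta r_j+g_jr_{j+1}.$$
Thus $g_{j+1}\le g_j+2\eta$, and so $g_J\le(2J+1)\eta$.

*The last call.* We have $d(w^{J+1})\le V_J(r_J)=d(w^J)+g_Jr_J$. Substituting this in (3.7), with $(x,y)=(u^J,w^J)$, gives
$$\big[L(x,y)-d(y)\big]+r_J\|b-Ax\|\le(g_J+\eta)r_J\le Gr_J.$$
Both terms on the left are nonnegative, which proves (3.5). Finally, $\|y\|_*+r_J\le\sum_{j\le J}r_j\le2R_d$. ∎

## 4. Properties of the Right-Hand-Side Condition Number

### 4.1 Upper bounds based on bases

In this subsection (2.1) is an LP, $A$ has full row rank, and the columns in $F$ are linearly independent. A *basis* is a set $B\supseteq F$ for which $A_B$ is square and nonsingular. It is *optimal for $b'$* if $A_B^{-1}b'$ satisfies the sign constraints and $c-A^\top A_B^{-\top}c_B\ge0$.

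**Theorem 4.1.** *In any norms,*
$$\chi(\delta)\le\beta(\delta):=\max\{\|A\|\|A_B^{-1}\|:\ B\text{ is optimal for some }b'\in N(\delta)\}.$$

*Proof.* Note that $\beta(\delta)\ge1$. Fix $p$ with $\|p\|_*=1$, and for feasible $b'$ put
$$h(b'):=\inf\{p^\top x:x\in\mathcal X^\star(b')\}.$$
The polyhedra $\mathcal X^\star(b')$ are nonempty and share one recession cone. So $h$ is finite either for all feasible $b'$ or for none. Suppose that it is finite.

Fix a feasible $b'$. Each of the finitely many extreme rays $g$ of the feasible set has either $c^\top g>0$, or $c^\top g=0$ and $p^\top g\ge0$. Hence the LP with cost $c+\lambda p$ is solvable for all small $\lambda>0$. Some basis $B$ is therefore optimal along a sequence $\lambda_i\downarrow0$. This basis is dual feasible for every $c+\lambda_ip$, and by continuity for $c$.

Dual feasibility does not depend on the right-hand side. So whenever $B$ is primal feasible for some $b''$, it is optimal for $b''$ under all these costs. In particular $h(b'')=p^\top A_B^{-1}b''$.

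Now let $b'\in N(\delta)$. The segment $[b,b']$ lies in $N(\delta)$. It is covered by finitely many closed intervals, on each of which one such basis is primal feasible. Consequently
$$|h(b')-h(b)|\le R:=\beta(\delta)\|b'-b\|/\|A\|.$$
If a point of $\mathcal X^\star(b')$ were farther than $R$ from $\mathcal X^\star$, separation would give a unit $p$ with $h(b)$ finite and $h(b')<h(b)-R$. This is a contradiction. The same argument applies with $b$ and $b'$ exchanged. ∎

The dual of (1.1) is itself an LP of the form (2.1), with right-hand side $c$. With $a:=\|A^\top\|$ and $z:=ay$, it reads
$$\min\ -b^\top z/a\quad\text{s.t.}\quad A^\top z/a+s=c,\quad s\ge0. \tag{4.1}$$
Its optimal multipliers are the vectors $-x^\star$ with $x^\star\in\mathcal X^\star$.

**Corollary 4.2.** *In Euclidean or $\ell_\infty$ norms, and for every $c$ for which (1.1) is solvable, problem (4.1) satisfies*
$$\chi(\infty)\le6\max\{\|A^\top\|\|A_B^{-\top}\|:\ A_B^{-1}b\ge0\}.$$

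*Proof.* The constraint matrix of (4.1) has norm at most 2. Each of its bases consists of $z$ and the slacks outside a basis $B$ of (1.1). Such a basis can be optimal only if $A_B^{-1}b\ge0$.

The inverse basis matrix maps $r$ to $(z,s)$, where $z=aA_B^{-\top}r_B$ and $\|s\|\le\|r\|+\|z\|$. Its norm is therefore at most $1+2a\|A_B^{-\top}\|\le3a\|A_B^{-\top}\|$. Apply Theorem 4.1. ∎

For (4.1), both $\nu$ and $R_d$ can be chosen to depend only on $(A,b)$. So a polyhedron with well-conditioned feasible bases admits one linear rate for all objectives, however ill-conditioned its infeasible bases are.

The next bound uses the decomposition argument of [10].

**Proposition 4.3.** *For all $t\ge0$, we have $\bar\chi(\infty,t)\le\max_B\|A\|\|A_B^{-1}\|$, where the maximum is over all nonsingular $m\times m$ submatrices.*

*Proof.* Let $x\in\mathcal X_{t'}(b_1)$ and $\tilde x\in\mathcal X^\star(b_2)$. Consider the vectors $h$ with $Ah=b_2-b_1$ and with each $h_i$ between $0$ and $\tilde x_i-x_i$. Choose one of least $\ell_1$ norm, and put
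$$Q:=\{u:\ Au=Ah,\ \ u_ih_i\ge0\text{ for all }i,\ \ u_i=0\text{ whenever }h_i=0\}.$$
If $Q$ had a nonzero recession direction $g$, then $h-\lambda g$ would contradict the choice of $h$ for small $\lambda>0$. So $h$ is a convex combination of vertices of $Q$. Each vertex has the form $A_B^{-1}(b_2-b_1)$, and hence $\|h\|\le\max_B\|A_B^{-1}\|\,\|b_2-b_1\|$.

The point $x+h$ is feasible for $b_2$, and $\tilde x-h$ is feasible for $b_1$. Thus
$$c^\top(x+h)-v(b_2)=c^\top x-c^\top(\tilde x-h)\le c^\top x-v(b_1)\le t',$$
so $x+h\in\mathcal X_{t'}(b_2)$. Take $(b_1,b_2)=(b,b')$ and $(b',b)$. ∎

### 4.2 Relation to the limiting error ratio and LP sharpness

Consider (1.1) in Euclidean norms, with $Ac=0$ and with some feasible point that is not optimal. Let $V_p:=\{x:Ax=b\}$ and $\mathcal F_p:=V_p\cap\mathbb R^n_+$. Let $\lambda_{\min}$ be the least positive singular value of $A$.

Following [23], put $\theta_p(x):=\operatorname{Dist}(x,\mathcal F_p)/\operatorname{Dist}(x,\mathbb R^n_+)$ for $x\in V_p\setminus\mathcal F_p$, and $\theta_p:=1$ on $\mathcal F_p$. The number $\theta_p^\star$ is the limit superior of $\theta_p(x)$ as $\operatorname{Dist}(x,\mathcal X^\star)\to0$. The sharpness $\mu_p\le1$ is the largest constant with $c^\top x-f^\star\ge\mu_p\|c\|\operatorname{Dist}(x,\mathcal X^\star)$ on $\mathcal F_p$.

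**Proposition 4.4.** *Let $R_d:=\max\{\|c\|,\operatorname{Dist}(c,\mathcal S^\star)\}/\lambda_{\min}$. If*
$$\Theta\ge\frac{3\kappa\theta_p^\star+2\|A\|R_d/\|c\|}{\mu_p},$$
*then Algorithm 1 with any $J\ge1$ satisfies $\operatorname{Dist}(x^k,\mathcal X^\star)\le\Delta_k$ for all $k$. In particular, one may take $J=1$ and $\Theta=\widehat{\mathcal N}$.*

*Proof.* We first use the ray argument of [23, Section 3.3] to show that every $x\ge0$ satisfies
$$\operatorname{Dist}(x,\mathcal X^\star)\le\frac{3\theta_p^\star}{\mu_p}\operatorname{Dist}(x,V_p)+\frac{c^\top x-f^\star}{\mu_p\|c\|}. \tag{4.2}$$
Put $e:=\operatorname{Dist}(x,V_p)$, $\tilde x:=P_{V_p}(x)$, $\theta:=\theta_p(\tilde x)$ and $\hat x:=P_{\mathcal F_p}(\tilde x)$. Then $\|\hat x-\tilde x\|\le\theta e$ and $c^\top\hat x\le c^\top x+\|c\|\theta e$. Sharpness at $\hat x$ now gives (4.2) with $\theta$ in place of $\theta_p^\star$.

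Apply this inequality along the segment from $x$ to $P_{\mathcal X^\star}(x)$. The two distances and the objective gap all scale linearly along the segment. Passing to the limit at its optimal end proves (4.2).

Now assume $\operatorname{Dist}(x^k,\mathcal X^\star)\le\Delta_k$, and take an optimal $u\in D$ in (3.5). This gives
$$c^\top x^{k+1}-f^\star\le(\|y^{k+1}\|+r_J)G\le2R_dG.$$
Also $\operatorname{Dist}(x^{k+1},V_p)\le G/\lambda_{\min}$. By (4.2), $\operatorname{Dist}(x^{k+1},\mathcal X^\star)\le\Theta G/\|A\|=\Delta_k/4$. ∎

## 5. Lower Bounds

In this section the norms are Euclidean and the problem is (1.1).

### 5.1 All matrix-vector methods

We use Theorem 2.8 of Dereziński, Epperly and Meyer [12], with both of its free parameters set to $1/2$; see also [19]. Let $\xi\ge2$ and $m\ge C\xi^{13}$, where $C\ge1$ is an absolute constant. Suppose that a randomized algorithm returns $u$ with $\|Mu-b\|\le\|b\|/m$, with probability at least $5/6$, for every $b$ and every symmetric $m\times m$ matrix $M$ of condition number at most $\xi$. Then it uses at least $(\xi/8)\ln m$ products with $M$.

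**Proposition 5.1.** *For such $\xi$ and $m$, let $\varepsilon=m^{-2}$. Suppose that a randomized algorithm accesses $A$ only through products with $A$ and $A^\top$. Suppose also that, on every solvable LP with $\chi(\infty)\le\sqrt2\,\xi$, it attains $\operatorname{Dist}(x,\mathcal X^\star)\le\varepsilon\operatorname{Dist}(0,\mathcal X^\star)$ with probability at least $5/6$. Then it uses at least $(\xi/16)\ln(1/\varepsilon)$ products in the worst case.*

*Proof.* Take $A=[M,-M]$ and $c=0$. With $u=M^{-1}b'$, we have $\mathcal X^\star(b')=\{(u^++w,u^-+w):w\ge0\}$. The map $u\mapsto(u^+,u^-)$ is 1-Lipschitz and $\|A\|=\sqrt2\|M\|$, so $\chi(\infty)\le\sqrt2\,\xi$.

Moreover $\operatorname{Dist}(0,\mathcal X^\star)=\|M^{-1}b\|$. A successful output therefore satisfies $\|Ax-b\|\le\sqrt2\,\xi\varepsilon\|b\|\le\|b\|/m$. Each product with $A$ or $A^\top$ costs one product with $M$, so the cited bound applies. ∎

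On these instances Theorem 3.1 applies with $J=1$, so its bound is tight up to a constant factor.

### 5.2 Restarted PDHG with fixed step-sizes

Here rPDHG may restart at any time, from any convex combination of the points generated so far.

**Proposition 5.2.** *Consider any solvable LP, any $\delta>0$, and any fixed step-sizes with $\tau\sigma\|A\|^2\le\frac14$ (as in [23]). There is an optimal pair $z'=(x',y')$ for some $b'\in N(\delta)$ such that rPDHG, started at $z'$, needs at least $\chi^{\rm out}(\delta)/2$ steps to halve the distance to $\mathcal X^\star$.*

*Proof.* For $b'\ne b$ and $x'\in\mathcal X^\star(b')$, the ratio $\|A\|\operatorname{Dist}(x',\mathcal X^\star)/\|b'-b\|$ is at least 1. Its supremum over $N(\delta)$ is therefore $\chi^{\rm out}(\delta)$. Choose $b'$ and $x'$ with ratio at least $\chi^{\rm out}(\delta)/\sqrt3$, and let $y'$ be dual optimal for $b'$.

The PDHG map for $b'$ fixes $z'$. It is nonexpansive [5, 8] in the norm given by
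$$|z|^2:=\|x\|^2/\tau+\|y\|^2/\sigma+2y^\top Ax\ \ge\ (1-\tau\sigma\|A\|^2)\|x\|^2/\tau.$$
The map for $b$ differs from it by the constant vector $(0,\sigma(b-b'))$. By induction and convexity, every point $z$ generated in $T$ steps satisfies $|z-z'|\le T\sqrt\sigma\|b-b'\|$.

Hence $\|x-x'\|\le T\|b-b'\|/(\sqrt3\|A\|)$. Halving the distance requires $\|x-x'\|\ge\operatorname{Dist}(x',\mathcal X^\star)/2$, and the claim follows. ∎

**Proposition 5.3.** *On (1.4), rPDHG started at the origin, with any fixed step-sizes satisfying $\tau\sigma\|A\|^2\le1$, needs more than $1/\gamma$ steps to reach $\operatorname{Dist}(x,\mathcal X^\star)\le\gamma/4$. Algorithm 1 needs $O(\log^3(2/\gamma))$ steps.*

*Proof.* For each feasible $b'$, the unique solution is $(0,b_1',0,(b_2')^+,(b_2')^-)$. Hence $\chi(\infty)\le\|A\|\le\sqrt3$.

A feasible $x$ has objective gap $\gamma x_1+x_3+2\min\{x_4,x_5\}$. Its distance to the solution is at most $\sqrt2(x_1+x_3+\min\{x_4,x_5\})$. So $\nu(\infty)\ge\gamma/\sqrt2$. The dual solution for $b$ is $(0,1)$. Theorem 3.1 with $R_p=2$ and $R_d=1$ gives the upper bound.

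For the lower bound, note that a step (1.2) increases $|x_1-x_2|$ by at most $\tau\gamma$. The target requires $|x_1-x_2|>1/2$, so the number of steps satisfies $T>1/(2\tau\gamma)$.

Next, as long as $T\sigma\gamma\le1$, induction shows that all points generated in $T$ steps have $x_4=x_5=0$ and $0\le y_2\le T\sigma\gamma$. The target requires $x_4>0$, so $T>1/(\sigma\gamma)$. Multiplying the two bounds gives $T^2>\|A\|^2/(2\gamma^2)\ge1/\gamma^2$. ∎

## 6. Two Structured Families in the $\ell_\infty$ Norm

In both families Algorithm 1 is run as a general-purpose LP method. The structure is used only to bound its parameters. A "product" is a product with the constraint matrix, its absolute value, or their transposes.

### 6.1 Discounted Markov decision processes

Consider $S$ states, $n\ge S$ state-action pairs, a discount factor $\alpha\in(0,1)$, and costs $c\in[0,1]^n$. Let $P\in\mathbb R^{n\times S}$ be the transition matrix, and let $E\in\{0,1\}^{n\times S}$ select the state of each pair. The optimal value vector $V(c)$ solves
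$$\max\ \tfrac1S\textstyle\sum_iy_i\quad\text{s.t.}\quad(E-\alpha P)y+s=c,\quad s\ge0. \tag{6.1}$$

**Corollary 6.1.** *For $\varepsilon\in(0,\frac12]$, Algorithm 1 applied to (6.1) finds $y$ with $\|y-V(c)\|_\infty\le\varepsilon$ using*
$$O\Big(\frac{\log^3(2n)}{1-\alpha}\,\log\frac1{(1-\alpha)\varepsilon}\Big)$$
*products.*

*Proof.* We use two standard facts [21]. The map $V$ is $(1-\alpha)^{-1}$-Lipschitz in $\ell_\infty$, and every $y$ that is feasible for costs $c'$ satisfies $y\le V(c')$.

The constraint matrix has norm at most 3. By the first fact, the unique solution $(y,s)$ is a $3/(1-\alpha)$-Lipschitz function of the costs. So we may take $\Theta=9/(1-\alpha)$ and $R_p=3/(1-\alpha)$.

By the second fact, the objective gap is at least $\|V(c')-y\|_\infty/S$, so $\nu(\infty)\ge1/(2S)$. The optimal multipliers are negated occupation measures, whose $\ell_1$ norm is $R_d=1/(1-\alpha)$. Thus $J=O(\log(2S))$. Apply Theorem 3.1 and Lemma 2.2. ∎

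This matches the bound for value iteration up to logarithmic factors. It does not depend on the gaps between competing actions, which control the sharpness of the occupation-measure LP.

### 6.2 Two-stage stochastic LPs

Consider (1.1) with constraints $Tx_0+Wx_i=b_i$ for scenarios $i=1,\dots,S$. The matrices $T\in\mathbb R^{p\times q}$ and $W$ are the same in all scenarios, and $W$ has full row rank. The vectors $b$ and $c$ are arbitrary and nonzero, subject to the LP being solvable.

**Corollary 6.2.** *For $\varepsilon\in(0,\frac12]$, Algorithm 1 finds a point within $\ell_\infty$ distance $\varepsilon\|b\|_\infty$ of a feasible point of cost at most $f^\star+\varepsilon\|b\|_\infty\|c\|_1$. It uses $O(\log(2S)\log^3(1/\varepsilon))$ products, where the constant depends only on $T$ and $W$.*

*Proof.* A basis has $pS$ columns. At most $q$ of them are first-stage columns, and at most $p$ belong to any one scenario. So all but at most $q$ scenarios contribute a nonsingular $p\times p$ submatrix $W_{B_i}$.

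Delete the rows and columns of these full scenarios. What remains is either empty or a basis matrix of a problem with at most $q$ scenarios. It determines $x_0$ and the variables of the remaining scenarios. Each full scenario is then determined by $W_{B_i}^{-1}(b_i-Tx_0)$.

Only finitely many matrices occur in this description, independently of $S$. Hence $\|A_B^{-1}\|_\infty\le C$ for a constant $C$ that depends only on $T$ and $W$. Also $\|A\|_\infty=\|[T,W]\|_\infty$. Apply Proposition 4.3 and Theorem 3.3 with $R_p=C\|b\|_\infty$ and $R_d=C\|c\|_1$, after rescaling $\varepsilon$ by a constant. ∎
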